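# A NONLINEAR PINSKER THEOREM FOR LARGE BLOCKS AND THE EXACT PRICE OF ADAPTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normal mean whose coordinates are divided into fixed blocks is estimated under squared error. We consider all parameter sets that are defined through the block energies and are closed under lowering them. No convexity, sparsity or exchangeability is assumed. One formula gives the minimax risk of every such set, with a relative error that vanishes uniformly as the smallest block size grows. In the same limit we characterize, with exact constants, all attainable risk bounds that are nondecreasing functions of the block energies. This determines the price of adaptation over any family of such sets. The bounds are attained by blockwise James–Stein rules with data-driven thresholds, which need not be efficiently computable. Applications include the exact minimax constant of the sparse additive white noise model at its phase transition.

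**1. Introduction.** Suppose we observe independent blocks

$$x_b=\theta_b+z_b,\qquad z_b\sim N(0,\mathrm{Id}_{L_b}),\qquad b=1,\dots,m,\tag{1}$$

and measure an estimator by $R(\hat\theta,\theta)=E\|\hat\theta-\theta\|^2$. Nonparametric regression takes this form after an orthogonal transform. A block may consist of neighboring wavelet coefficients, of a frequency band, or of one coefficient observed in several channels.

Cai and Zhou (2009) showed that one block thresholding procedure can handle both dense and sparse signals. Their SureBlock estimator is asymptotically minimax over Besov bodies with $p=q=2$. Subject to conditions on the smoothness, it is within a factor 1.25 of the minimax risk when $p,q\ge2$, and within an unspecified constant when $p<2$. Two questions lie behind these results. What is the best risk that block shrinkage can achieve on a given class? Over which families of classes can it be achieved simultaneously?

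Exact answers are known for special geometries. Pinsker (1980) treated ellipsoids, and Efromovich and Pinsker (1984) and Cavalier and Tsybakov (2001) adapted to them blockwise. Sparse balls were treated by Donoho and Johnstone (1994b), Abramovich et al. (2006) and Wu and Zhou (2013). Zhang (2005) obtained exact adaptation over Besov bodies. Donoho, Johnstone and Montanari (2013) studied exchangeable block sparsity. For general sets, entropy methods determine the risk only up to constants [Yang and Barron (1999), Neykov (2022)].

We answer both questions for large blocks. Let $V\subset[0,\infty)^m$ be nonempty and *solid*, meaning that $0\le v'\le v\in V$ implies $v'\in V$. Let $R^*(V)$ be the minimax risk when $(\|\theta_b\|^2)_b\in V$, and put $L=\min_bL_b$. We prove that, uniformly in $m$ and $V$,

$$R^*(V)=\big(1+O(L^{-1/18})\big)\ \sup_{w\in V}\,E\sup_{v\in V}\sum_b\max\{\rho_b(v_b\wedge w_b),\,v_b\wedge\xi_b\}.\tag{2}$$

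Here $\rho_b(v)=L_bv/(L_b+v)$ is the ideal linear risk, and $\xi_b=\max\{\|z_b\|^2-L_b,\,L^{-1/6}L_b\}$ is essentially the excess energy of the noise. Energy fixed before the noise is drawn costs its linear risk, as in Pinsker's theorem. Energy that the noise can imitate is lost entirely, as in sparse estimation.

Formula (2) is a special case of a description of all attainable risk bounds that are nondecreasing in the block energies. We draw three consequences.

- For blocks of length $\log n$ in dimension $n$, the optimal constant in the oracle inequality against ideal blockwise linear shrinkage tends to $4.50524\ldots$, the BlockJS threshold of Cai (1999).
- With many channels, one estimator is sharp minimax, up to a small additive term, over all solid classes that are symmetric within wavelet levels.
- In the sparse additive model at its phase transition, the exact constant is the larger of Pinsker's constant and a large deviation constant.

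We also show that monotone rules, in which large neighbors can only help a block survive, may lose a factor of order $(\log m)/L$.

The partition into blocks is fixed throughout. Scalar Besov bodies with $p\ne2$ are not defined through the energies of large blocks. For them, (2) gives the best risk of block shrinkage rather than the unrestricted minimax risk. We have not optimized the exponent $1/18$.

Our upper bound uses the ball intersection argument of Jung and Kirszbraun. The lower bound uses Talagrand's (1996) transportation inequality and a smoothing estimate of the type in Bobkov, Gentil and Ledoux (2001). Its overlap calculation is modeled on the proof of the spread lemma by Mossel et al. (2022). Lee et al. (2025) use that method for general planted structures in Bernoulli noise.

Section 2 presents the procedure and the main theorems. Section 3 applies them to function estimation, and Section 4 concerns monotone rules. All proofs are in Section 5.

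**2. Estimation of a normal mean in blocks.** Write $e(\theta)=(\|\theta_b\|^2)_b$. For $v\in[0,\infty)^m$ put

$$P(v)=\sum_b\rho_b(v_b),\qquad N(v)=\sum_b\frac{v_b}{L_b+v_b}\le\frac{P(v)}L.$$

Thus $N(v)$ is an effective number of active blocks. Fix $0<\delta<1$ and set

$$\xi_b=\max\{\|z_b\|^2-L_b,\ \delta L_b\},\qquad \Pi(w,v)=\sum_b\max\{\rho_b(v_b\wedge w_b),\,v_b\wedge\xi_b\}.$$

A *penalty* is any function $r:[0,\infty)^m\to[0,\infty]$ that is finite somewhere. Define its transform by

$$r^\sharp(w)=r(w)+E\sup_v\{\Pi(w,v)-r(v)\}.\tag{3}$$

Taking $v=w$ shows that $r^\sharp\ge P$. The letters $c,C,\delta_0,L_0$ denote positive absolute constants, and $c,C$ may change between occurrences.

2.1. *The procedure.* Let $a_b(v)=v/\sqrt{L_b+v}$, $s_b=(\|x_b\|^2-L_b)_+$ and $\hat s_b=s_b\vee\delta^2L_b$. In the following steps, $v$ and $w$ range over $\{r<\infty\}$.

1. Give each candidate $v$ a vector of block lengths and a score:
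$$A(v)=(a_b(v_b\wedge s_b))_b,\qquad g(v)=\sum_b\rho_b(v_b\wedge\hat s_b)-(1+2\delta)r(v).$$
2. Give each candidate $w$ the squared radius
$$K(w)=\sup_v\{g(v)-g(w)+\|(A(v)-A(w))_+\|^2\}.$$
3. Let $\hat c$ minimize $\sup_w\{\|c-A(w)\|^2-K(w)\}$ over the box $\prod_b[0,a_b(s_b)]$. Set $\hat\theta^r_b=\hat c_b\,x_b/\|x_b\|$.

The objective in step 3 is strictly convex in $c$ and jointly continuous in $(c,x)$, so $\hat c$ is unique and continuous. Since $a_b(s_b)=s_b/\|x_b\|$, the estimator has the form

$$\hat\theta^r_b=(1-\lambda_b/\|x_b\|^2)_+\,x_b,$$

with thresholds $\lambda_b\ge L_b$ that depend on the observed block energies.

2.2. *Oracle inequalities and their converse.* The *envelope risk* of an estimator $\tilde\theta$ is $\bar R(w)=\sup\{R(\tilde\theta,\theta):e(\theta)\le w\}$. It is the smallest bound on the risk that is a nondecreasing function of the block energies.

THEOREM 1. *Let $0<\delta\le\delta_0$, and let $m$ and the block sizes be arbitrary.*

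(a) *For every penalty $r$ and every $\theta$, with $w=e(\theta)$,*
$$R(\hat\theta^r,\theta)\le(1+C\delta)\,r^\sharp(w)+C\delta^{-5}N(w).$$

(b) *For every estimator $\tilde\theta$ there is a penalty $r$ such that, for all $w$,*
$$r^\sharp(w)\le(1+C\delta^{1/3})\,\bar R(w)+C\delta^{-3}N(w).$$

With $\delta=L^{-1/6}$, both remainders are at most $C\delta r^\sharp(w)$. For large blocks, every function $r^\sharp$ is therefore attained up to a factor $1+o(1)$, and every envelope risk dominates one of them up to the same factor.

2.3. *Minimax risk and adaptation.* Put $\mathcal V(V)=\sup_{w\in V}E\sup_{v\in V}\Pi(w,v)$.

THEOREM 2. *For every nonempty solid $V$ and $0<\delta\le\delta_0$,*
$$|R^*(V)-\mathcal V(V)|\le C\delta^{1/3}\,\mathcal V(V)+C\delta^{-5}\sup_VN.$$
*The same holds with $R^*(V)$ replaced by the maximum risk of $\hat\theta^r$, where $r=0$ on $V$ and $r=\infty$ elsewhere. In particular, (2) holds for $L\ge L_0$.*

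REMARK. If $V$ is convex and compact, the minimax linear risk is $\sup_VP$ [Donoho, Liu and MacGibbon (1990)]. Then $R^*\le\sup_VP\le\mathcal V$, and Theorem 2 recovers Pinsker's phenomenon. If $L_b=1$ and $V$ consists of the $k$-sparse vectors with $k=o(m)$, then $N\le k$ and we recover $2k\log(m/k)$.

REMARK. The risk of a rule $\hat\theta_b=\kappa_b(\|x_1\|,\dots,\|x_m\|)x_b$ depends only on $e(\theta)$. For any solid orthosymmetric $\Theta$, Theorem 2 with $V=e(\Theta)$ thus evaluates the minimax risk among these rules.

Now let $r_0$ be a positive nondecreasing penalty. Its *price* $\Lambda^*(r_0)$ is the infimum of those $\lambda>0$ for which some estimator satisfies $R(\hat\theta,\theta)\le\lambda r_0(e(\theta))$ for all $\theta$. For a family of solid sets $V_s\neq\{0\}$, take $r_0(v)=\inf\{R^*(V_s):v\in V_s\}$, provided this is positive. Sharp adaptation over the family then means that $\Lambda^*(r_0)\to1$.

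THEOREM 3. *Let $L\ge L_0$ and $\delta=L^{-1/6}$. Let $\Lambda(r_0)$ be the infimum of those $\lambda>0$ for which*
$$E\sup_v\{\Pi(w,v)-\lambda r_0(v)\}\le L^{-1/18}\lambda r_0(w)\quad\text{for all }w.\tag{4}$$
*Then $\Lambda^*(r_0)$ and $\Lambda(r_0)$ agree within a factor $1+CL^{-1/18}$.*

The next result is a block analogue of the $2\log n$ theorem of Donoho and Johnstone (1994a).

COROLLARY 1. *Let $L_b=L\to\infty$ and $(\log m)/L\to\beta\in(0,\infty)$. Then*
$$\inf_{\hat\theta}\sup_\theta\frac{R(\hat\theta,\theta)}{1+P(e(\theta))}\to\lambda_\beta,$$
*where $\lambda_\beta>1$ solves $\lambda-\log\lambda=1+2\beta$. In particular, $\lambda_1=4.50524\ldots$.*

**3. Applications to function estimation.** Write $I(u)=\{u-\log(1+u)\}/2$ for $u\ge0$.

3.1. *Multichannel wavelet estimation.* Suppose that $J$ resolution levels of a signal with $L$ channels are observed, scaled to unit noise. Each wavelet coefficient is a block of size $L$. Call $V$ *level symmetric* if it is invariant under permutations of the blocks within each level.

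THEOREM 4. *There are numbers $\varepsilon_L\to0$ with the following property. For $L\ge L_0$, any $J$ and any level sizes, there is one penalty $r$ such that*
$$\sup_{e(\theta)\in V}R(\hat\theta^r,\theta)\le(1+\varepsilon_L)R^*(V)+CJe^{-\sqrt L/5}$$
*for every nonempty solid level symmetric $V$.*

This covers the $\mathbb R^L$-valued Besov bodies on these levels, for every smoothness and radius and all $0<p,q\le\infty$.

3.2. *Sparse additive regression.* In sequence form, the additive white noise model is
$$y_{ji}=\theta_{ji}+n^{-1/2}z_{ji},\qquad 1\le j\le p,\quad i\ge1.$$
At most $k\ge1$ of the components $\theta_{j\cdot}$ are nonzero, and each satisfies $\sum_ii^{2\alpha}\theta_{ji}^2\le M^2$. Put $D=(nM^2)^{1/(2\alpha+1)}$. The minimax rate is $k\{D+\log(p/k)\}/n$; see Raskutti, Wainwright and Yu (2012) and Dalalyan, Ingster and Tsybakov (2014). We find the constant when the two terms have the same order.

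Let $\mathcal G$ be the set of functions $g\ge0$ on $(0,\infty)$ with $\int t^{2\alpha}g(t)\,dt\le1$. Define
$$P_\alpha=\sup_{\mathcal G}\int\frac g{1+g},\qquad H_\alpha(\beta)=\sup\Big\{\int g:\ g\in\mathcal G,\ \int I(g)\le\beta\Big\}.$$
The first quantity is Pinsker's constant.

THEOREM 5. *Fix $\alpha,M>0$. If $n\to\infty$ and $\log(p/k)/D\to\beta\in(0,\infty)$, the minimax risk is*
$$(1+o(1))\,\frac{kD}n\,\max\{P_\alpha,H_\alpha(\beta)\}.$$

Jensen's inequality gives $H_\alpha(\beta)\le t^{-2\alpha}+tI^{-1}(\beta/t)$ for every $t>0$. Concentrating $g$ near zero gives $H_\alpha(\beta)\ge2\beta$. Hence not knowing the active components costs nothing to first order below a positive critical value of $\beta$, and it determines the constant above that value.

**4. Monotone rules.** Call an estimator *monotone* if each $\|\hat\theta_b\|$ is a function of the block norms that is nondecreasing in $\|x_{b'}\|$ for all $b'\ne b$. Examples are block rules with fixed thresholds and, with $L=1$, false discovery rate thresholding and the rules of Cai and Silverman (2001). Such rules cannot replace $\hat\theta^r$ in Theorem 2.

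THEOREM 6. *For infinitely many $m$ there is a solid $V$ such that, for any common block size $L$, every monotone estimator has maximum risk at least $c\,L^{-1}(\log m)R^*(V)$.*

**5. Proofs.** We write $W_2$ for quadratic Wasserstein distance and $\mathrm{KL}$ for relative entropy.

5.1. *Notation and preparatory results.* In this subsection $L$ is the size of a single block. For $L\ge2$ and $u\ge0$,

$$cL^{-1/2}(1+u)^{-1}e^{-LI(u)}\le\mathbb P(\chi_L^2\ge L(1+u))\le e^{-LI(u)}.\tag{5}$$

The upper bound is Chernoff's. The lower bound follows from Stirling's formula, since the tail is at least twice the density. For all $L\ge1$ and $v\ge0$ we also have

$$\mathbb P(\chi_L^2\ge L+v)\ge\mathbb P(\chi^2_{L-1}\ge L-1)\,\mathbb P(\chi_1^2\ge1+v)\ge e^{-C(1+v)}.\tag{6}$$

LEMMA 1. *For one block with $\|\theta\|^2=w$, put $\Delta=|\|x\|-\sqrt{L+w}|$, $s=(\|x\|^2-L)_+$ and $\mu=\langle\theta,x\rangle/\|x\|$. Then*
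$$E\Delta^2\le2,\qquad E(w-\mu^2)\le\rho(w),\qquad E(\mu-a(w))^2\le\frac{6w}{L+w},$$
$$|a(s)-a(w)|\le2\Delta,\qquad|\rho(s)-\rho(w)|\le2\sqrt L\,\Delta,\qquad\rho(w)+a(w)^2=w.$$

PROOF. Let $t=\sqrt{L+w}$. The Gaussian Poincaré inequality gives $t^2-(E\|x\|)^2\le1$, so $E\Delta^2=2t(t-E\|x\|)\le2$.

Next, $w-\mu^2=\min_\kappa\|\theta-\kappa x\|^2$, and the choice $\kappa=w/t^2$ has expected loss $\rho(w)$.

The identity $t\mu-w=\mu(t-\|x\|)+\langle\theta,z\rangle$ and the bound $\mu^2\le w$ give $E(t\mu-w)^2\le(1+\sqrt2)^2w$.

Finally, $a=t-L/t$ and $\rho=L-L^2/t^2$ have slopes at most $2$ and $2\sqrt L$ on $t\ge\sqrt L$, while $|\sqrt{L+s}-t|\le\Delta$. The last identity is direct. ∎

LEMMA 2. *If points $A_i$ of a compact convex set satisfy $\|A_i-A_j\|^2\le K_i+K_j$ for all $i,j$, then some $c$ in the set satisfies $\|c-A_i\|^2\le K_i$ for all $i$.*

PROOF. By compactness we may assume that the family is finite. The minimizer $c$ of $\max_i(\|c-A_i\|^2-K_i)$ is a convex combination $\sum\pi_iA_i$ of points attaining the maximum. That maximum therefore equals
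$$\sum_i\pi_i(\|c-A_i\|^2-K_i)=\tfrac12\sum_{i,j}\pi_i\pi_j(\|A_i-A_j\|^2-K_i-K_j)\le0.\qquad∎$$

The next lemma says that a linear rule is nearly Bayes whenever the data are nearly Gaussian. The prior itself may be far from Gaussian.

LEMMA 3. *Let $\theta$ be a bounded random vector independent of $z$, let $\Sigma\succeq0$, and let $0<\varepsilon<1$. Let $W$ be the $W_2$ distance between the law of $\theta+\sqrt{1-\varepsilon}\,z$ and $N(0,\Sigma+(1-\varepsilon)\mathrm{Id})$. With $B=\Sigma(\mathrm{Id}+\Sigma)^{-1}$, the Bayes risk in (1) is at least*
$$E\|\theta-Bx\|^2-4W^2/\varepsilon^2.$$

PROOF. Write $Y=\theta+\sqrt{1-\varepsilon/2}\,z_1$ and $x=Y+\sqrt{\varepsilon/2}\,z_2$, with independent standard normal $z_1,z_2$. Let $\mathbb P$ be this model, and let $\mathbb Q$ be the same model with $\theta\sim N(0,\Sigma)$.

Joint convexity of relative entropy, applied to an optimal coupling, gives $\mathrm{KL}(\mathbb P_Y\|\mathbb Q_Y)\le W^2/\varepsilon$. By the chain rule, this also bounds $E_{\mathbb P}\mathrm{KL}(\mathbb P_{Y|x}\|\mathbb Q_{Y|x})$.

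The law $\mathbb Q_{Y|x}$ is Gaussian with covariance at most $(\varepsilon/2)\mathrm{Id}$. Hence
$$\|E_{\mathbb P}(Y|x)-E_{\mathbb Q}(Y|x)\|^2\le\varepsilon\,\mathrm{KL}(\mathbb P_{Y|x}\|\mathbb Q_{Y|x}),$$
and the left side has expectation at most $W^2$. Tweedie's formula, applied to $\theta$ and to $Y$, gives
$$E_{\mathbb P}(\theta|x)-Bx=\nabla\log\frac{d\mathbb P_x}{d\mathbb Q_x}=\frac2\varepsilon\{E_{\mathbb P}(Y|x)-E_{\mathbb Q}(Y|x)\}.$$
The mean squared norm of this vector is the excess of $E\|\theta-Bx\|^2$ over the Bayes risk. ∎

5.2. *Proof of Theorem 1(a).* Assume $r(w)<\infty$. Adding the inequalities that define $K(v)$ and $K(v')$ gives $\|A(v)-A(v')\|^2\le K(v)+K(v')$. By Lemma 2,

$$\|\hat c-A(w)\|^2\le K(w).\tag{7}$$

Let $S=\{b:w_b>\delta^2L_b\}$ and $\mathcal E=\delta P(w)+\delta^{-5}N(w)$. Then

$$|S|\le2\delta^{-2}N(w),\qquad\sum_SL_b\le2\delta^{-2}P(w),\qquad\sum_S\sqrt{L_b}\le\mathcal E,\tag{8}$$

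where the last bound follows from the first two by the Cauchy–Schwarz inequality.

The quantity $(A_b(w)-a_b(w_b))^2$ is at most $4\Delta_b^2$ on $S$. Off $S$ it is at most $a_b(w_b)^2\le\delta^2\rho_b(w_b)$. Lemma 1 and (8) thus give $E\|A(w)-\mu\|^2\le C\delta\mathcal E$. The loss in block $b$ equals $(w_b-\mu_b^2)+(\hat c_b-\mu_b)^2$, so (7) yields

$$R(\hat\theta^r,\theta)\le P(w)+(1+\delta)EK(w)+C\mathcal E.\tag{9}$$

To bound $K(w)$, consider
$$G_b(v)=\rho_b(v_b\wedge\hat s_b)+(A_b(v)-A_b(w))_+^2.$$
For $b\in S$, the inequality $\hat s_b>w_b$ forces $\hat s_b=s_b$. Hence Lemma 1 gives
$$G_b(v)\le\rho_b(v_b\wedge w_b)+2\sqrt{L_b}\,\Delta_b+4\Delta_b^2.$$

For $b\notin S$, put $\eta_b=\langle\theta_b,z_b\rangle^2/(\delta^2L_b)$. Since $w_b\le\delta^2L_b$ and $2\langle\theta_b,z_b\rangle\le\delta^2L_b+\eta_b$, we have $\hat s_b\le(1+2\delta)\xi_b+\eta_b$. The last identity of Lemma 1 then gives
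$$G_b(v)\le v_b\wedge\hat s_b\le(1+2\delta)(v_b\wedge\xi_b)+\eta_b.$$
Moreover, $E\sum_{b\notin S}\eta_b\le2\delta^{-2}N(w)$ and
$$P(w)-\sum_b\rho_b(w_b\wedge\hat s_b)\le2\sum_S\sqrt{L_b}\,\Delta_b.$$

None of the error terms depends on $v$. Taking the supremum over $v$ and using (8), we obtain
$$P(w)+EK(w)\le(1+2\delta)r^\sharp(w)+C\mathcal E.$$
Together with (9) and $P\le r^\sharp$, this proves the claim. ∎

5.3. *The lower bound.* All converses in Section 2 follow from one inequality.

PROPOSITION 1. *Let $\delta\le\delta_0$, let $w$ be fixed, and let $v^0=v^0(z)$ be measurable with finitely many values. For every estimator,*
$$(1-C\delta^{1/3})E\Pi(w,v^0)\le E\bar R(v^0)+C\delta P(w)+C\delta^{-3}\{N(w)+EN(v^0)\}.\tag{10}$$

PROOF. *Step 1: the prior.* Let $S=\{b:w_b>\delta L_b\}$. As in (8),
$$|S|\le2N(w)/\delta,\qquad\sum_SL_b\le2P(w)/\delta,\qquad\sum_S\sqrt{L_b}\le\delta P(w)+\delta^{-3}N(w).$$

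Define $v\le v^0$ as follows. Off $S$, let $v_b=v_b^0\wedge\xi_b$. On $S$, round $v_b^0\wedge(L_b/\delta)$ down to a multiple of $\delta^2L_b$. Put
$$\Psi=\sum_{b\in S}\rho_b(v_b)+\sum_{b\notin S}v_b.$$

Off $S$, the $b$th term of $\Pi(w,v^0)$ equals $v_b$. On $S$, both $\rho_b(v_b^0)$ and $v_b^0\wedge\delta L_b$ are at most $(1+\delta)\rho_b(v_b^0\wedge(L_b/\delta))$. The $b$th term is therefore at most
$$(1+\delta)\{\rho_b(v_b)+\delta^2L_b\}+\big|\|z_b\|^2-L_b\big|.$$
It follows that

$$E\Pi(w,v^0)\le(1+\delta)E\Psi+C\delta P(w)+C\delta^{-3}N(w).\tag{11}$$

Condition on a value $v_S=h$ of probability $p_h>0$, and write $E_h$ for the conditional expectation. Given $v$, draw the blocks $\vartheta_b$ independently and uniformly from the spheres of radii $\sqrt{v_b}$. Let $Y=\vartheta+z'$, where $z'$ is fresh standard normal noise.

Let $\Sigma_h$ be block diagonal, equal to $(h_b/L_b)\mathrm{Id}$ on $S$ and zero elsewhere. We bound the distance $W_h$, in $W_2$, between the conditional law of $Y$ and $\Gamma_h=N(0,\mathrm{Id}+\Sigma_h)$.

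*Step 2: an intermediate law.* Put $t_b=\sqrt{L_b+v_b}$ and $T=\{b\notin S:v_b>\delta L_b\}$. Then $|T|\le2N(v^0)/\delta$, and

$$t_b\le\|z_b\|\qquad\text{for }b\in T.\tag{12}$$

Given $v$, let $y$ have independent blocks. On $S$ they follow $\Gamma_h$. On $T$ they are standard normal conditioned on $\|y_b\|\ge t_b$. Elsewhere they are standard normal.

Given $v$, the blocks of $Y$ and $y$ are spherically symmetric. We give them common directions and couple their norms, at the following mean squared costs.

- On $S$, Lemma 1 bounds the mean squared distances of the two norms from $t_b$ by $2$ and $2(1+1/\delta)$. The cost is at most $C/\delta$.
- On $T$, the density of $u=\|y_b\|-t_b$ is proportional to $e^{-u^2/2}$ times the decreasing function $(t_b+u)^{L_b-1}e^{-t_bu}$. Thus $Eu^2\le1$, and the cost is at most $6$.
- Elsewhere, couple $\|Y_b\|$ with $\|z'_b\|$. Their difference is at most $\sqrt{v_b}$ and at most $|v_b+2\langle\vartheta_b,z_b'\rangle|/\|z_b'\|$. Use the first bound if $L_b\le2$ and the second otherwise. The cost is at most $C(v_b^2+v_b)/L_b\le C(\delta v_b+v_b/L_b)$.

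The total cost is at most $CE_hF$, where $F=\delta\Psi+\delta^{-2}\{N(w)+N(v^0)\}$.

*Step 3: relative entropy.* Let $Q_b(t)=\mathbb P(\|z_b\|\ge t)$, and let a star denote an independent copy of $(z,v,T,t)$. The blocks of $y$ outside $S$ have density
$$f(y)=E_h^*\prod_{b\in T^*}\frac{1\{\|y_b\|\ge t_b^*\}}{Q_b(t_b^*)}$$
with respect to the standard normal law.

Condition on $v$ and $y_T$, and integrate over the remaining blocks. Each factor with $b\notin T$ integrates to one. By (12), each factor with $b\in T\cap T^*$ is at most
$$1/\max\{Q_b(\|y_b\|),\,Q_b(\|z_b^*\|)\}.$$
This bound is at least one, so we may extend the product to all of $T$. Removing the condition $v_S^*=h$ costs a factor $1/p_h$. After its removal, the variables $Q_b(\|z_b^*\|)$ are independent and uniform on $(0,1)$. Hence
$$E\{f(y)\mid v,y_T\}\le p_h^{-1}\prod_{b\in T}\{1-\log Q_b(\|y_b\|)\}.$$

Given $v$, the variable $Q_b(\|y_b\|)$ is uniform on $(0,Q_b(t_b))$ for $b\in T$. Two applications of Jensen's inequality give
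$$E_h\log f(y)\le\log(1/p_h)+E_h\sum_{b\in T}\log\{2-\log Q_b(t_b)\}.$$
By (6), each summand is at most $\log\{C(1+v_b)\}\le\delta v_b+\log(C/\delta)$.

Talagrand's inequality states that $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ when $\gamma$ is standard normal. Combining it with Step 2 gives
$$W_h^2\le CE_hF+C\log(1/p_h).$$
Since $h$ takes at most $(1+\delta^{-3})^{|S|}$ values, its entropy is at most $C\delta^{-2}N(w)$. Therefore $\sum_hp_hW_h^2\le C\,EF$.

*Step 4: the Bayes risk.* For each $h$, apply Lemma 3 with $\varepsilon=\delta^{1/3}$, $\theta=\sqrt{1-\varepsilon}\,\vartheta$ and $\Sigma=(1-\varepsilon)\Sigma_h$. Then $W\le W_h$. The linear rule has average risk
$$\sum_{b\in S}\rho_b((1-\varepsilon)h_b)+(1-\varepsilon)E_h\sum_{b\notin S}v_b\ge(1-\varepsilon)E_h\Psi.$$
Because $e(\theta)\le v^0$, averaging over $h$ gives
$$E\bar R(v^0)\ge(1-C\delta^{1/3})E\Psi-C\delta^{-3}\{N(w)+EN(v^0)\}.$$
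With (11), this proves (10). ∎

5.4. *Proofs of Theorems 1(b), 2 and 3 and Corollary 1.* The functions $\xi\mapsto\Pi(w,v)-r(v)$ have a common Lipschitz constant, so their supremum equals that of a countable subfamily. By monotone convergence, the expectation in (3) is the supremum of $E\{\Pi(w,v^0)-r(v^0)\}$ over finitely valued $v^0$. Also, (10) with $v^0\equiv w$ gives

$$P(w)\le2\bar R(w)+C\delta^{-3}N(w).\tag{13}$$

*Theorem 1(b).* We may assume that $\bar R$ is finite somewhere. With $C$ as in (10), take
$$r=(\bar R+C\delta^{-3}N)/(1-C\delta^{1/3}).$$
Then (10) gives $r^\sharp\le r+C\delta P+C\delta^{-3}N$, and (13) completes the proof.

*Theorem 2.* The upper bound is Theorem 1(a). For the lower bound, apply (10) with $w,v^0\in V$. By solidity, $\bar R(v^0)$ is at most the maximum risk over $V$, and $P(w)\le\mathcal V(V)$. Formula (2) follows from $N\le P/L$.

*Theorem 3.* If (4) holds, Theorem 1(a) with $r=\lambda r_0$ gives $\Lambda^*\le(1+C\delta^{1/3})\lambda$.

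Conversely, suppose that an estimator has risk at most $\lambda r_0$. Then $\bar R\le\lambda r_0$, because $r_0$ is nondecreasing. Since $\delta^{-3}N\le\delta^3P$, (13) gives $P\le3\lambda r_0$. By (10), some $\lambda'=(1+C\delta^{1/3})\lambda$ satisfies
$$E\sup_v\{\Pi(w,v)-\lambda'r_0(v)\}\le C\delta\lambda r_0(w).$$
For $L\ge L_0$, this implies (4) for $\lambda'$.

*Corollary 1.* Take $r_0=1+P$, and note that $I(\lambda_\beta-1)=\beta$. Let $\lambda>\lambda_\beta$. Since $v\le\lambda\rho(v)$ for $v\le(\lambda-1)L$,
$$\Pi(w,v)-\lambda P(v)\le\sum_b\xi_b1\{\xi_b>(\lambda-1)L\}.$$
The expectation of the right side tends to zero by (5), so (4) eventually holds.

Now let $\lambda<\lambda_\beta$, and choose $(\lambda-1)_+<u<\lambda_\beta-1$. By (5), with probability tending to one some block has $\xi_b\ge uL$. Put energy $uL$ on that block alone, and take $v=0$ if there is none. This shows that the left side of (4) at $w=0$ is at least of order $L$. So (4) eventually fails for $\lambda$ and for all smaller values. ∎

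5.5. *Proof of Theorem 4.* Take $\delta=L^{-1/6}$. At a level with $m$ blocks, let $\xi_{(1)}\ge\dots\ge\xi_{(m)}$ be the ordered values of $\xi_b$, and set
$$\tau_i=L\max\{\delta,\ I^{-1}(L^{-1}\log(em/i))\}.$$
Let $r_1(v)$ be the sum over levels of
$$\max_\sigma\sum_i\max\{\rho(v_{\sigma(i)}),\,v_{\sigma(i)}\wedge\tau_i\},$$
where $\sigma$ ranges over permutations. We use the penalty $r=(1+\delta)r_1$.

Since $I'\ge\delta/4$ on $[\delta,\infty)$, for $t\ge\tau_i$ we have
$$\mathbb P(\xi_{(i)}>t)\le\{(em/i)e^{-LI(t/L)}\}^i\le e^{-i\delta(t-\tau_i)/4}.$$
Thus $\sum_iE(\xi_{(i)}-(1+\delta)\tau_i)_+\le Ce^{-\sqrt L/5}$ at each level, and $r^\sharp\le r+CJe^{-\sqrt L/5}$. By Theorems 1(a) and 2, it remains to show that $r_1(w)\le(1+o(1))\mathcal V(V)$ uniformly over $V$ and $w\in V$.

At each level, label the blocks so that the identity permutation is optimal for $w$. Let
$$H=\{i:\tau_i>\delta L,\ w_i\wedge\tau_i>\rho(w_i)\}.$$
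Then $|H|/m\le e^{1-LI(\delta)}=o(1)$. For each $i\in H$, move the energy $w_i$ to the block with the $i$th largest $\|z_b\|$, overwriting the energy there. The resulting vector $v$ lies in $V$.

A block outside $H$ is overwritten with probability $|H|/m$. If it is not overwritten, it contributes to $\Pi(w,v)$ at least its term in $r_1(w)$.

An index $i\in H$ contributes at least $w_i\wedge\xi_{(i)}$. Put $u=\tau_i/L>\delta$. By (5) and the convexity of $I$, the number of blocks with $\xi_b\ge(1-\delta)\tau_i$ is binomial with mean at least
$$c\,i\,L^{-1/2}(1+u)^{-1}e^{\delta LI(u)}.$$
Since $\delta LI(u)\ge cL^{2/3}u$, this mean divided by $i$ tends to infinity uniformly. By Chebyshev's inequality, $\xi_{(i)}\ge(1-\delta)\tau_i$ with probability tending to one uniformly. Summing expectations completes the proof. ∎

5.6. *Proof of Theorem 5.* First consider $p$ groups, each consisting of $J$ blocks of size $L$, with $J$ fixed. Suppose that at most $k$ groups are active, and that each has energy vector in $LU$ for a fixed solid $U\subset[0,\infty)^J$. We claim that if $L\to\infty$ and $\log(p/k)/L\to\gamma\in(0,\infty)$, then

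$$R^*/(kL)\to\max\{P_U,H_U(\gamma)\},\tag{14}$$

where
$$P_U=\sup_U\sum_i\frac{u_i}{1+u_i},\qquad H_U(\gamma)=\sup\Big\{\sum_iu_i:\ u\in U,\ \sum_iI(u_i)\le\gamma\Big\}.$$
By Theorem 2 it suffices to evaluate $\mathcal V$ with $\delta=L^{-1/6}$. Convexity of $I$ gives $H_U(\gamma')\le(\gamma'/\gamma)H_U(\gamma)$ for $\gamma'>\gamma$, so $H_U$ is continuous.

The choice $v=w$ gives $\mathcal V\ge kLP_U$. Suppose that $u\in U$ and $\sum I(u_i)<\gamma$. By (5) and Chebyshev's inequality, with probability tending to one at least $k$ groups satisfy $\xi_{j\cdot}\ge Lu$. This proves the lower bound in (14).

For the upper bound, take $\kappa>\max\{P_U,H_U(\gamma')\}$ with $\gamma'>\gamma$, and put
$$\Phi_j=\sup_{u\in U}\sum_i(Lu_i\wedge\xi_{ji}).$$
For large $L$, the event $\Phi_j>\kappa L$ implies $\sum_iI((\|z_{ji}\|^2/L-1)_+)>\gamma'$. By (5), $L$ times this sum is stochastically smaller than a sum of $J$ independent standard exponentials. The event therefore has probability at most $e^{-\gamma'L+o(L)}$. All moments of $\Phi_j/L$ are bounded, so Hölder's inequality gives $pE[\Phi_j1\{\Phi_j>\kappa L\}]=o(kL)$. Finally,
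$$\Pi(w,v)\le\kappa kL+\sum_{j:\,w_{j\cdot}\ne0}\sum_i\xi_{ji}+\sum_j\Phi_j1\{\Phi_j>\kappa L\},$$
and $E\xi_{ji}=o(L)$. This proves (14).

After scaling to unit noise, each Sobolev constraint reads $\sum_i(i/D)^{2\alpha}\theta_{ji}^2\le D$. Fix $t_0>0$ and $J$, and let $h=t_0/J$.

With $L=\lfloor hD\rfloor$, the class contains the grouped class given by
$$U=\Big\{u:\ h\sum_l(lh)^{2\alpha}u_l\le1\Big\}.$$
With $L=\lceil hD\rceil$, its restriction to the first $J$ blocks of each component lies in the grouped class with $l-1$ in place of $l$. The remaining coordinates have total energy at most $kDt_0^{-2\alpha}$.

Apply (14) with $\gamma=\beta/h$. Up to the term $t_0^{-2\alpha}$, the limit points of $R^*/(kD)$ lie between two versions of $\max\{P_\alpha,H_\alpha(\beta)\}$. In both, $g$ is a step function on $[0,t_0]$ and $t^{2\alpha}$ is replaced by a step approximation. It remains to remove the discretization.

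In the first variational problem, capping $g$ at $B$ loses at most $t_0/(1+B)$. In the second, $\int_0^{t_0}g\le4\beta+2t_0$, because $u\le4I(u)+2$. So in both we may assume that $\int g$ is bounded. Changing the weight then changes the constraint by $o(1)$ as $h\to0$, and dividing $g$ by $1+o(1)$ restores it.

In the other direction, any admissible $g$ may be truncated, capped and averaged over the cells. Averaging preserves $\int g$, does not decrease $\int g/(1+g)$, and does not increase $\int I(g)$. Letting $h\to0$, then $B\to\infty$, and then $t_0\to\infty$ completes the proof. ∎

5.7. *Proof of Theorem 6.* The construction uses a design of the kind in Nisan and Wigderson (1994). Let $q$ be a large prime, and let $\ell$ range over the $q^2$ nonvertical lines of $\mathbb F_q^2$. Index the blocks by pairs $(\ell,\sigma)$ with $\sigma\in\{0,1\}^\ell$, so that $m=q^22^q$.

For $\omega:\mathbb F_q^2\to\{0,1\}$, let $S(\omega)=\{(\ell,\omega|_\ell)\}_\ell$. Let $S(\omega,\ell)$ consist of all $(\ell',\omega'|_{\ell'})$ with $\ell'\ne\ell$ and $\omega'=\omega$ off $\ell$. Two lines share at most one point, so $|S(\omega,\ell)|\le2q^2$.

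Let $V$ consist of all energy vectors supported in one of these at most $(q^2+1)2^{q^2}$ sets. Least squares over the corresponding union of subspaces has loss at most $8\max_S\|z_S\|^2$. Hence $R^*(V)\le Cq^2L$.

Let a monotone estimator have maximum risk $R\le q^3$. Fix $\ell$ and the values of $\omega$ off $\ell$, which determine $S(\omega,\ell)$. For $b=(\ell,\sigma)$, let $\phi_b$ be the increasing limit of $\|\hat\theta_b\|$ as the norms in $S(\omega,\ell)$ tend to infinity. Sending the signal on that set to infinity and applying Fatou's lemma gives
$$\sum_\sigma E_0\,\phi_{(\ell,\sigma)}^2\le R.$$

Let $\theta^\omega$ have energy $q/2$ on each block of $S(\omega)$ and zero elsewhere, and take $b=(\ell,\omega|_\ell)$. We have $\|\hat\theta_b\|\le\phi_b$. Among the blocks on which $\phi_b$ depends, only $b$ carries signal. The Cauchy–Schwarz and Markov inequalities therefore give
$$\mathbb P_{\theta^\omega}\big(\|\hat\theta_b\|^2\ge q/8\big)\le\{8q^{-1}e^{q/2}E_0\phi_b^2\}^{1/2}.$$

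The average of this bound over $\omega|_\ell$ is at most $(8q^2e^{q/2}2^{-q})^{1/2}$, which is at most $1/2$ for large $q$. On the complementary event, block $b$ has loss at least $q/8$. Averaging over $\omega$ and summing over $\ell$ gives $R\ge q^3/16$. Since $q\ge c\log m$, the theorem follows. ∎
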